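# A short proof of the posterior asymptotics for the Gini–Simpson index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bissiri, Corradin and Ongaro (2026) describe the large-sample posterior of the Gini–Simpson index under six priors for the species frequencies. They state a normal limit when the true frequencies are not all equal, and a chi-squared limit when they are. We give one elementary argument for all six priors and both cases. A one-step inequality for the posterior odds removes the randomness of the number of species, and the rest follows from the central limit theorem for gamma variables by expanding a square. The normal limit is obtained exactly as stated. The chi-squared statement is false as printed. We disprove it under every one of the six priors, and we prove the correct almost sure approximation, which is noncentral and depends on the prior.

**Keywords:** Gini–Simpson index, Species richness, Posterior odds, Bernstein–von Mises theorem

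## 1 Introduction

The diversity of a population depends on how many species it contains and on how evenly individuals are spread among them. If the species have frequencies $P_1,P_2,\dots$, both features are reflected in the index of Gini (1912) and Simpson (1949),

$$S=1-\sum_j P_j^2 .$$

Bissiri et al. (2026) study $S$ under two symmetric Dirichlet priors, their mixtures over the number of species, the Dirichlet process and the Poisson–Dirichlet process. Their main theorem is the proposition in their Section 5, called Proposition 5.1 in their appendix. Let $S_n$ be a posterior draw of the index and $\tilde S_n$ the plug-in estimate, based on $n$ observations from a population with $k_0$ species. Part (i) states that $\sqrt n(S_n-\tilde S_n)$ is asymptotically normal, unless the species are equiprobable. Part (ii) states that, for equiprobable species and almost every sample sequence,

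$$nk_0(S_n-\tilde S_n)\xrightarrow{d}\chi^2_{k_0-1}. \tag{1}$$

Several special cases of part (i) can be deduced from earlier work. The normal approximation of a Dirichlet posterior is classical (see, e.g., Geyer and Meeden, 2013). Bernstein–von Mises theorems are due to Lo (1983) for the Dirichlet process, and to Franssen and van der Vaart (2022) for the Poisson–Dirichlet process with a discrete population. The mixtures require, in addition, control of the posterior of the number of species. Its consistency is studied by Bissiri et al. (2013). Doob's theorem offers another route (Miller, 2023), but it leaves out a null set of populations.

The proof in Bissiri et al. (2026) first treats a fixed number of species, through two delta-method lemmas with random centering. For one mixture it then invokes the consistency theorem of Bissiri et al. (2013). For the other it verifies a criterion from that paper by means of gamma-function bounds, Stirling's formula and dominated convergence. Pratt's lemma carries the limits through the mixtures, and the Poisson–Dirichlet prior is handled in a further step. The present paper uses none of these results or estimates. Its contributions are the following.

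- **(a)** We show that each repeated observation shrinks the posterior odds of additional species by an explicit factor. The mixtures then reduce to a fixed number of species because the harmonic series diverges.
- **(b)** We treat all the priors through one Dirichlet vector and one exact identity. This proves part (i) in full, along with its corollary on credible intervals.
- **(c)** We show that (1) is false, with either sign, and we obtain the correct form of part (ii) from the same identity.

Section 2 recalls the models, Section 3 states the results, and Section 4 contains a discussion. All proofs are in the appendix.

## 2 Prior models

As usual in species sampling, the labels are drawn from a diffuse distribution, independently of the frequencies. A sample $X_1,\dots,X_n$ is therefore informative only through its number $k_n$ of distinct species and their counts $n_1,\dots,n_{k_n}$. For a draw from the posterior, let $\mathbf P_n=(P_{n,1},\dots,P_{n,k_n})$ be the frequencies of the observed species, and let $R_n=1-\sum_jP_{n,j}$ be the total frequency of the unobserved ones. Then

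$$S_n=1-\|\mathbf P_n\|^2-U_n,\qquad 0\le U_n\le R_n^2, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm and $U_n$ is the sum of the squared unobserved frequencies. Gamma variables have unit scale throughout. A gamma variable or a Dirichlet coordinate with parameter zero is identically zero.

### 2.1 Priors with a finite number of species

Let $\theta>0$. With $k$ species, the frequencies have a $\mathrm{Dir}(a_k,\dots,a_k)$ prior. The symmetric Dirichlet model (SD) takes $a_k=\theta$, and the dynamic Dirichlet model (DD) takes $a_k=\theta/k$. Their mixtures, SDM and DDM, give the number of species $K$ a prior $\pi$. We regard SD and DD as mixtures with a degenerate $\pi$. The posterior of $K$ is denoted by $\pi_n$, and $\pi_n(k)>0$ exactly when $\pi(k)>0$ and $k\ge k_n$.

Given $K=k$, symmetry allows us to identify the observed species with the first $k_n$ coordinates. Conjugacy, followed by summing the other coordinates, gives

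$$(\mathbf P_n,R_n)\mid K=k\ \sim\ \mathrm{Dir}\big(n_1+a_k,\dots,n_{k_n}+a_k,\ (k-k_n)a_k\big). \tag{3}$$

In particular, given $K=k$ and the sample, $X_{n+1}$ belongs to the $j$th observed species with probability

$$\frac{n_j+a_k}{n+ka_k}. \tag{4}$$

### 2.2 Priors with an infinite number of species

The Poisson–Dirichlet model (PD) has parameters $\sigma\in[0,1)$ and $\theta>-\sigma$. Its frequencies are $B_j\prod_{\ell<j}(1-B_\ell)$, $j\ge1$, with independent $B_j\sim\mathrm{Beta}(1-\sigma,\theta+j\sigma)$. The Dirichlet process (DP) is the case $\sigma=0$. We need only the standard finite-sample formula (Pitman, 1996, Corollary 20)

$$(\mathbf P_n,R_n)\sim\mathrm{Dir}\big(n_1-\sigma,\dots,n_{k_n}-\sigma,\ \theta+k_n\sigma\big). \tag{5}$$

## 3 Posterior asymptotics

Under $\mathbb P_0$, the observations are i.i.d. from a population with $k_0<\infty$ species and positive frequencies $\mathbf p=(p_1,\dots,p_{k_0})$. Eventually all these species are observed, and we index the counts and $\mathbf P_n$ accordingly. Put

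$$\hat{\mathbf p}_n=\Big(\frac{n_1}{n},\dots,\frac{n_{k_0}}{n}\Big),\qquad \tilde S_n=1-\|\hat{\mathbf p}_n\|^2 .$$

The symbols $\mathbb P$ and $\xrightarrow{d}$ refer to the posterior, with the sample sequence held fixed.

For the models of Section 2.1, we assume only that $\pi$ charges some $k\ge k_0$, since otherwise the posterior is eventually undefined. Let

$$\kappa=\min\{k\ge k_0:\pi(k)>0\}.$$

Thus $\kappa$ is the fixed number of species under SD and DD, while $\kappa=k_0$ for a mixture with $\pi(k_0)>0$. The prior enters the analysis through two constants.

| Model | $a$ | $b$ |
|---|---|---|
| SD, SDM | $\theta$ | $(\kappa-k_0)\theta$ |
| DD, DDM | $\theta/\kappa$ | $(\kappa-k_0)\theta/\kappa$ |
| DP, PD | $-\sigma$ | $\theta+k_0\sigma$ |

We write $\chi^2_\nu(t)$ for the squared norm of a $\nu$-dimensional normal vector with identity covariance and with a mean of squared norm $t$. We write $\chi^2_{2b}$ for twice a $\mathrm{Gamma}(b)$ variable. Both are zero when there are no degrees of freedom.

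**Proposition 1.** *Under each of the models SD, DD, SDM, DDM, DP and PD, the following statements hold $\mathbb P_0$ almost surely.*

*(i) If $p_1,\dots,p_{k_0}$ are not all equal, then*

$$\sqrt n\,(S_n-\tilde S_n)\xrightarrow{d}\mathrm N(0,\lambda^2),\qquad \lambda^2=4\Bigg[\sum_{j=1}^{k_0}p_j^3-\Big(\sum_{j=1}^{k_0}p_j^2\Big)^2\Bigg].$$

*(ii) Suppose that $p_1=\dots=p_{k_0}=1/k_0$. Let $T_n=\sum_j(n_j-n/k_0)^2/(n/k_0)$ be Pearson's statistic, and let $F_t$ be the distribution function of $t-\chi^2_{k_0-1}(t)+\chi^2_{2b}$, with independent terms. Then*

$$\sup_{x\in\mathbb R}\Big|\,\mathbb P\big(nk_0(S_n-\tilde S_n)\le x\big)-F_{T_n}(x)\Big|\longrightarrow0. \tag{6}$$

*Moreover, with $L_n=2\langle\hat{\mathbf p}_n,\mathbf P_n-\hat{\mathbf p}_n\rangle$,*

$$nk_0(\tilde S_n-S_n-L_n)\xrightarrow{d}\chi^2_{k_0-1}. \tag{7}$$

Part (i) is the statement of Bissiri et al. (2026), and their result on credible intervals follows from it.

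**Corollary 2.** *In case (i), let $s_n^2$ be a strongly consistent estimator of $\lambda^2$. Then, $\mathbb P_0$ almost surely, $\sqrt n(S_n-\tilde S_n)/s_n\xrightarrow{d}\mathrm N(0,1)$. Hence, for $\alpha\in(0,1)$, the interval with endpoints $\tilde S_n\pm\Phi^{-1}(1-\alpha/2)\,s_n/\sqrt n$ has posterior probability tending to $1-\alpha$, where $\Phi$ is the standard normal distribution function.*

Part (ii) differs from (1), and a small example shows that it has to. Take the SD model with $k=k_0=2$ and $\mathbf p=(1/2,1/2)$, so that $S_n\le1/2$ always. Since the simple random walk is recurrent, almost surely $n_1=n_2$ for infinitely many $n$. At those times $\tilde S_n=1/2$, so $\mathbb P(S_n\le\tilde S_n)=1$, whereas (1) would force this probability to tend to zero. The failure is in fact general.

**Corollary 3.** *In case (ii), let $k_0\ge2$. Under each of the six models, $\mathbb P_0$ almost surely, the posterior laws of $nk_0(S_n-\tilde S_n)$ are not tight, and no subsequence of them converges to $\chi^2_{k_0-1}$. In particular, (1) fails, and it still fails if its left-hand side changes sign.*

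Apart from the sign, two effects separate (6) from (1). First, the gradient of the index along the simplex vanishes at $\mathbf p$, but at $\hat{\mathbf p}_n$ it is typically of order $n^{-1/2}$. The linear term is then as large as the quadratic one, and this produces the noncentrality. The second-order delta-method lemma of Bissiri et al. (2026) discards that term. The same phenomenon is well known for the bootstrap, and (7) is the posterior analogue of the correction of Babu (1984); see also Chen and Fang (2019).

Second, when $b>0$ the unobserved mass $R_n$ is of order $1/n$, and it raises the index by about $2R_n/k_0$. This produces the term $\chi^2_{2b}$. Gamma limits of this kind are typical of parameters on a boundary (Bochkina and Green, 2014).

The exact posterior mean provides a check, which is not used in the proofs. Under PD, Bissiri et al. (2026) find

$$\mathbb E[S_n]=q_n\frac{n\tilde S_n}{n-1}+(1-q_n)\frac{\theta+\sigma}{\theta+1},\qquad q_n=\frac{n(n-1)}{(\theta+n)(\theta+n+1)}.$$

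Since $n(1-q_n)\to2(\theta+1)$, in case (ii) this gives $nk_0(\mathbb E[S_n]-\tilde S_n)\to2b-(k_0-1)$, which is the mean of $F_t$ for every $t$.

## 4 Discussion

Our argument shares with that of Bissiri et al. (2026) the conjugate posteriors, the classical gamma representation of the Dirichlet distribution, and the central limit theorem. The posterior odds of additional species also appear there, following Bissiri et al. (2013).

The simplification has two sources. We bound the change in the odds caused by one observation, instead of estimating their closed form. That change is a ratio of linear functions, with a bound uniform in $k$, so no limit has to be exchanged with a sum. We also keep the index as a quadratic function of the frequencies and pool the unobserved species into one coordinate. The six models then differ only in $a$ and $b$, and there is no Taylor remainder to control.

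The conclusion that the six priors are asymptotically interchangeable holds whenever the true frequencies are not all equal. For equiprobable species the prior remains visible through $b$. This constant is zero when the number of species is correctly specified, or has a prior with $\pi(k_0)>0$. It is positive when the number is fixed above $k_0$, and under DP and PD.

## Appendix A. Preliminary results

By the strong law of large numbers, $\hat{\mathbf p}_n\to\mathbf p$ with $\mathbb P_0$ probability one. Throughout the appendix we fix such a sample sequence and take $n$ large enough that $k_n=k_0$.

### A.1 Reduction to a fixed number of species

**Lemma 4.** *Under SDM and DDM, $\pi_n(\kappa)\to1$.*

*Proof.* The posterior $\pi_n$ is carried by $\{k\ge\kappa\}$ and charges $\kappa$. So the odds $O_n=\sum_{k>\kappa}\pi_n(k)/\pi_n(\kappa)$ are finite, and $\pi_n(\kappa)=1/(1+O_n)$.

The next observation repeats some species $j$. By Bayes' theorem and (4), for each $k>\kappa$ it multiplies $\pi_n(k)/\pi_n(\kappa)$ by

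$$\frac{n+\kappa\theta}{n+k\theta}\le\frac{n+\kappa\theta}{n+(\kappa+1)\theta}\quad\text{(SDM)},\qquad\qquad \frac{n_j+\theta/k}{n_j+\theta/\kappa}\le\frac{n+\theta/(\kappa+1)}{n+\theta/\kappa}\quad\text{(DDM)}.$$

The second bound holds because $n_j\le n$ and $x\mapsto(x+u)/(x+v)$ is increasing for $0<u<v$. In both models, therefore, there are constants $0<u<v$ such that

$$O_{n+1}\le\frac{n+u}{n+v}\,O_n\le\exp\Big(-\frac{v-u}{n+v}\Big)\,O_n .$$

Since $\sum_n1/(n+v)=\infty$, we obtain $O_n\to0$. ∎

### A.2 Limit of the Dirichlet vector

**Lemma 5.** *Let $(\mathbf P_n,R_n)\sim\mathrm{Dir}(n_1+a,\dots,n_{k_0}+a,b)$, with constants $a>-1$ and $b\ge0$, and put $\mathbf D_n=\sqrt n(\mathbf P_n-\hat{\mathbf p}_n)$. Then*

$$(\mathbf D_n,\ nR_n)\xrightarrow{d}(\mathbf Z,G),$$

*where $\mathbf Z\sim\mathrm N\big(0,\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^\top\big)$ and $G\sim\mathrm{Gamma}(b)$ are independent.*

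*Proof.* Write $(\mathbf P_n,R_n)=(V_{n,1},\dots,V_{n,k_0},G)/C_n$, where $V_{n,j}\sim\mathrm{Gamma}(n_j+a)$ and $G\sim\mathrm{Gamma}(b)$ are independent and $C_n$ is their sum. Set $Y_{n,j}=(V_{n,j}-n_j)/\sqrt n$.

A standardized gamma variable tends to $\mathrm N(0,1)$ as its shape diverges, and $n_j/n\to p_j>0$. Hence $(\mathbf Y_n,G)\xrightarrow{d}(\mathbf Y,G)$, with independent coordinates and $Y_j\sim\mathrm N(0,p_j)$. Now $C_n=n+\sqrt n\sum_jY_{n,j}+G$, so $n/C_n\to1$ in probability, and

$$\mathbf D_n=\frac n{C_n}\Big[\mathbf Y_n-\hat{\mathbf p}_n\Big(\sum_jY_{n,j}+\frac G{\sqrt n}\Big)\Big],\qquad nR_n=\frac n{C_n}\,G .$$

Slutsky's theorem gives the claim with $\mathbf Z=\mathbf Y-\mathbf p\sum_jY_j$, which has the stated covariance. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Proposition 1

Under SDM and DDM, conditioning on $K=\kappa$ changes any posterior probability by at most $1-\pi_n(\kappa)$, which tends to zero by Lemma 4. It is therefore enough to consider SD, DD, DP and PD. By (3) and (5), Lemma 5 applies to each of these, with $a$ and $b$ as in the table.

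Substituting $\mathbf P_n=\hat{\mathbf p}_n+\mathbf D_n/\sqrt n$ into (2) and expanding the square gives

$$n(\tilde S_n-S_n)=2\sqrt n\,\langle\hat{\mathbf p}_n,\mathbf D_n\rangle+\|\mathbf D_n\|^2+nU_n, \tag{8}$$

where $0\le nU_n\le(nR_n)^2/n\to0$ in probability.

**(i)** Divide (8) by $-\sqrt n$. By Lemma 5,

$$\sqrt n(S_n-\tilde S_n)\xrightarrow{d}-2\langle\mathbf p,\mathbf Z\rangle .$$

The limit is a centered normal variable with variance $4\,\mathbf p^\top(\mathrm{diag}(\mathbf p)-\mathbf p\mathbf p^\top)\mathbf p=\lambda^2$.

**(ii)** Here $\sqrt{k_0}\,\mathbf Z$ has covariance $I-\mathbf 1\mathbf 1^\top/k_0$. It is thus a standard normal vector in the $(k_0-1)$-dimensional space $H=\{\mathbf x:\sum_jx_j=0\}$. The first term on the right of (8) equals $nL_n$, so the left-hand side of (7) converges in distribution to $k_0\|\mathbf Z\|^2\sim\chi^2_{k_0-1}$. This proves (7).

For (6), put $\mathbf d_n=\sqrt n(\hat{\mathbf p}_n-\mathbf p)$, so that $\mathbf d_n\in H$ and $T_n=k_0\|\mathbf d_n\|^2$. Since

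$$\sqrt n\,\langle\mathbf p,\mathbf D_n\rangle=\frac n{k_0}\Big(\sum_jP_{n,j}-1\Big)=-\frac{nR_n}{k_0},$$

identity (8) becomes

$$nk_0(S_n-\tilde S_n)=-2k_0\langle\mathbf d_n,\mathbf D_n\rangle-k_0\|\mathbf D_n\|^2+2nR_n-k_0nU_n. \tag{9}$$

We compare this variable with

$$W_n=-2k_0\langle\mathbf d_n,\mathbf Z\rangle-k_0\|\mathbf Z\|^2+2G=T_n-k_0\|\mathbf Z+\mathbf d_n\|^2+2G, \tag{10}$$

whose distribution function is $F_{T_n}$.

The sequence $\mathbf d_n$ need not be bounded, so we divide both variables by $c_n=1+\|\mathbf d_n\|$. This leaves the supremum in (6) unchanged. By compactness, every subsequence has a further subsequence along which $(\mathbf d_n/c_n,\,1/c_n)\to(\mathbf h,r)$, with $\mathbf h\in H$ and $\|\mathbf h\|+r=1$. Along it, by Lemma 5, both rescaled variables converge in distribution to

$$-2k_0\langle\mathbf h,\mathbf Z\rangle+r\big(2G-k_0\|\mathbf Z\|^2\big). \tag{11}$$

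Let $k_0\ge2$. Given $G$, the variable (11) is a nonconstant polynomial on $H$ evaluated at a vector with a density on $H$, so it has no atoms. By Pólya's theorem, convergence in distribution to an atomless law implies uniform convergence of the distribution functions (van der Vaart, 1998, Lemma 2.11). The supremum in (6) thus tends to zero along the further subsequence, and hence along the whole sequence.

If $k_0=1$, then (11) equals $2G$, and the same argument applies when $b>0$. When $k_0=1$ and $b=0$, both (9) and (10) are identically zero. ∎

### B.2 Proof of Corollary 2

We have $\lambda^2=4\sum_jp_j(p_j-\|\mathbf p\|^2)^2$, which is positive because the $p_j$ are not all equal. Hence $s_n/\lambda\to1$, $\mathbb P_0$ almost surely. Both claims follow from Proposition 1(i) and Slutsky's theorem. ∎

### B.3 Proof of Corollary 3

By (6), it suffices to prove both claims for the variables $W_n$ in (10).

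The law of the iterated logarithm, applied to the count $n_1$, gives $\limsup_n\|\mathbf d_n\|=\infty$, $\mathbb P_0$ almost surely. Choose a subsequence along which $c_n\to\infty$ and $\mathbf d_n/c_n$ converges. Then $r=0$ and $\|\mathbf h\|=1$ in (11), so $W_n/c_n\xrightarrow{d}\mathrm N(0,4k_0)$. Along this subsequence $\mathbb P(|W_n|\le M)\to0$ for every $M$, which rules out tightness.

Next, $W_n\le0$ whenever $\langle\mathbf d_n,\mathbf Z\rangle\ge0$ and $k_0\|\mathbf Z\|^2\ge2G$. Since $(\mathbf Z,G)$ and $(-\mathbf Z,G)$ have the same law,

$$\mathbb P(W_n\le0)\ \ge\ \tfrac12\,\mathbb P\big(k_0\|\mathbf Z\|^2\ge2G\big)\ >\ 0 .$$

This lower bound does not depend on $n$. Along a subsequence converging to $\chi^2_{k_0-1}$, the left-hand side would tend to zero, so no such subsequence exists. ∎
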